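# Global stability of the stabilized supralinear network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rate networks of excitatory and inhibitory units whose input-output function is a rectified power law with power $n>1$. For one excitatory and one inhibitory population with instantaneous inhibition, the sign of the determinant of the weight matrix is known to separate stabilization from runaway activity. We give global results for a positive ratio $q=\tau_I/\tau_E$ of time constants.

First, in any dimension, we show that self-inhibition together with a copositivity condition on the weights keeps all trajectories bounded when $q$ is small. Under symmetry and positivity assumptions the condition is also necessary, apart from its boundary case. If the connections are in addition reciprocal, sufficiently fast inhibition brings every trajectory to the set of fixed points.

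Second, suppose the four connection types share a nonnegative kernel with positive diagonal, as in the ring model, and the $2\times2$ determinant of their strengths is positive. We find a closed-form ratio $q_*$, independent of the kernel and the dimension, such that all trajectories are bounded for $q<q_*$ and an open set of trajectories blows up in finite time for $q\ge q_*$.

Third, for two populations with positive determinant, $q\le1$ and $n\le 2+q$, we give necessary and sufficient conditions for every trajectory to converge under every constant nonnegative input.

## 1 Introduction

A neuron with a supralinear input-output function has a gain that grows with its firing rate. Recurrent excitation among such neurons is therefore unstable at high rates unless inhibition holds it in check. Ahmadian, Rubin and Miller (2013) called the resulting circuit the stabilized supralinear network (SSN). It accounts for normalization and surround suppression in sensory cortex (Rubin, Van Hooser & Miller, 2015).

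The stabilization theorem of Ahmadian et al. (2013, Section 5.1) concerns one excitatory (E) and one inhibitory (I) population. When $q=\tau_I/\tau_E$ is zero, a positive determinant of the weight matrix sends every trajectory to a fixed point, while a negative determinant lets large rates diverge. For $q>0$ their analysis concerns the local stability of fixed points, and their statement about convergence assumes that there are no limit cycles. In higher dimensions they gave scaling arguments and simulations. They asked when the network is globally stable, in any dimension, and what changes if E and I cells have different powers.

Kraynyukova and Tchumatchenko (2018) later classified the steady states of the two-population SSN and showed that it supports bistability and, through a Hopf bifurcation, oscillations. Wu and Zenke (2021) studied how short-term plasticity quenches runaway activity.

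The global results we know for larger rate networks rest on assumptions that the SSN violates. Hahnloser, Seung and Slotine (2003) characterized convergence by copositivity, for threshold-linear units and a symmetric weight matrix. The boundedness criterion of Nozari and Cortés (2021) requires the excitatory connections alone to give bounded trajectories. Retnaraj, Betteti, Bullo and Cortés (2026) proved that diagonal stability implies global exponential stability, which requires bounded gain and a stable excitatory subnetwork. The Lyapunov function of Seung, Richardson, Lagarias and Hopfield (1998) does allow unstable excitation, but to use it for the SSN one first needs a bound on the gain.

Here we ask three global questions. Section 3 asks which weights allow fast inhibition to stabilize a network of arbitrary size. We give a sufficient condition that needs no symmetry, and an exact criterion under further structural assumptions. Section 4 asks how fast inhibition must be, and answers exactly for networks with a shared connectivity kernel. Section 5 asks when the two-population network comes to rest, and answers exactly for $q\le1$ and $n\le2+q$. This range includes the usual power $n=2$.

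## 2 Setup: Equations and Notions of Stability

Let $r\in\mathbb R^{N_E}$ and $s\in\mathbb R^{N_I}$ be the excitatory and inhibitory rates. We measure time in units of $\tau_E$ and absorb the prefactor of the power law into the weights and inputs. With $f(\xi)=[\xi]_+^n$ and real $n>1$, the equations are

$$
\begin{aligned}
\dot r&=-r+f(x), & x&=Ar-Bs+h_E,\\
q\dot s&=-s+f(y), & y&=Cr-Ds+h_I .
\end{aligned}\tag{1}
$$

The matrices $A,B,C,D$ are the blocks $W_{EE},W_{EI},W_{IE},W_{II}$ and have nonnegative entries. Functions of vectors, and inequalities between vectors or matrices, are understood entry by entry. We write $|\cdot|$ for the $\ell^1$ norm and $\mathbf 1$ for a vector of ones. Initial rates are nonnegative, and they remain so.

Unless we call them constant, the inputs may be any continuous functions of time with entries in $[-H,H]$, where $H>0$. We call the network

- **stabilized** if for each $H$ there is an $R$ such that every solution exists for all $t\ge0$ and satisfies $\limsup_{t\to\infty}(|r|+|s|)\le R$;
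- **explosive** if for each $H$ there is a nonempty open set of positive initial rates from which the solution blows up in finite time, whatever the input.

To prove stabilization it suffices to bound $r$. Indeed $y\le Cr+H\mathbf 1$, so a bound, or an eventual bound, on $r$ gives one on $s$ that does not depend on $q$.

We use one comparison principle repeatedly. Let $w$ be locally Lipschitz, with $\dot w$ its upper right derivative, and let $\tau>0$ and $m,m'\ge0$. If $\tau\dot w\le -w+m$ whenever $w\ge m'$, then

$$
w(t)\le m+m'+[w(t_0)]_+\,e^{-(t-t_0)/\tau}\qquad(t\ge t_0).\tag{2}
$$

## 3 Which Weights Allow Stabilization?

In this section we replace the determinant condition by a condition that applies in any dimension. For a symmetric $N_E\times N_E$ matrix $S$, put

$$
\mu(S)=\min\{r^TSr:\ r\ge0,\ |r|=1\}.
$$

The matrix is called strictly copositive if $\mu(S)>0$. We let $S$ measure the net negative feedback among excitatory units, in either of two ways.

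**(A)** The diagonal of $D$ is positive, and there is a matrix $P\ge0$ with $PD\le B$ and $S\le PC-A$.

**(B)** $D$ is symmetric and positive definite, $G=D^{-1}C\ge0$, and $S=BD^{-1}C-A$.

Assumption (A) imposes no symmetry on the weights. Assumption (B) covers, for example, networks with a single inhibitory pool or with purely local I-to-I connections, provided $BD^{-1}C-A$ is symmetric. For two populations, (B) makes $S$ the determinant divided by $W_{II}$.

**Theorem 1.** *Let $S$ be symmetric, and assume (A) or (B).*

1. *If $\mu(S)>0$, there is a $q_0>0$ such that the network is stabilized for all $0<q\le q_0$. The eventual bound $R$ can be chosen independently of $q$.*
2. *Suppose that $\mu(S)>0$ and that the connections are reciprocal: $A$ is symmetric, $D$ is symmetric and positive semidefinite, and $B=\beta C^T$ with $\beta>0$. For each $H$ there is a $q_1>0$ such that, for $0<q\le q_1$ and constant input bounded by $H$, every solution approaches the set of fixed points. For almost every such input, every solution converges to a fixed point.*
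3. *Under (B), if $\mu(S)<0$, the network is explosive for all sufficiently small $q>0$.*

The bounds on $q$ in parts 1 and 3 do not depend on the input or the initial state. Standard singular perturbation theory does not give this. At rates of size $R$, excitation acts on a time scale $R^{1-n}$, which is shorter than any fixed $\tau_I$ once $R$ is large.

### 3.1 Inhibition keeps up at every amplitude

Write $p=f(x)$, and let $z=Cr-Ds$ be the recurrent input to the inhibitory units. From Eq. 1,

$$
q\dot z=-z+C\big(qp+(1-q)r\big)-Df(y).\tag{3}
$$

We measure the error of inhibition by

$$
\nu=\max_j[z_j]_+\quad\text{under (A)},\qquad \nu=(z^TD^{-1}z)^{1/2}\quad\text{under (B)}.
$$

**Lemma.** *For each $\delta>0$ there is a $q_0\in(0,\tfrac12]$ with the following property. For each $H$ there is an $R_0>0$ such that, for $q\le q_0$, every solution satisfies*

$$
\nu(t)\le\delta|r(t)|+R_0+\nu(0)e^{-t}\tag{4}
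$$

*for as long as it exists.*

*Proof.* We take $R_0\ge2H$ and consider a time at which $\nu-\delta|r|\ge R_0$. Below, $L$ denotes constants that depend only on the weights, $n$ and $\delta$. Since $|r|\le\nu/\delta$ and $x\le Ar+H\mathbf 1$, we have $|p|\le L\nu^n$. We claim that

$$
\dot\nu\le-\nu+\delta|p|.\tag{5}
$$

Under (A), let $j$ be any index with $z_j=\nu$. Then $y_j\ge\nu/2$, and Eq. 3 gives

$$
q\dot z_j\le-\nu+L(q\nu^n+\nu)-D_{jj}(\nu/2)^n .
$$

For $q_0$ small and $R_0$ large, the right side is at most $-\nu$. This proves Eq. 5.

Under (B), Eq. 3 gives

$$
q\nu\dot\nu=-\nu^2+z\cdot\big(\omega-f(z+h_I)\big),\qquad \omega=G\big(qp+(1-q)r\big)\ge0 .
$$

The $j$th term of the inner product is at most $2\omega_j^{1+1/n}+H^{n+1}$. To see this, suppose first that $z_j\ge0$. The term is then positive only if $z_j<\omega_j^{1/n}+H$, so it is at most $\omega_j^{1+1/n}+H\omega_j$, and $H\omega_j\le\omega_j^{1+1/n}+H^{n+1}$. If $z_j<0$, the term is at most $|z_j|f(z_j+H)\le H^{n+1}$.

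Using $|p|^{1/n}\le L\nu$, we obtain

$$
q\nu\dot\nu\le-\nu^2+Lq^{1+1/n}\nu|p|+L\big(\nu^{1+1/n}+H^{n+1}\big).
$$

For large $R_0$ the last term is at most $\nu^2/2$. Hence $\dot\nu\le-\nu/(2q)+Lq^{1/n}|p|$, which gives Eq. 5 for small $q_0$.

Finally, $\frac{d}{dt}|r|=|p|-|r|$. So $w=\nu-\delta|r|$ satisfies $\dot w\le-w$ whenever $w\ge R_0$, and Eq. 2 gives Eq. 4. ∎

The error $\nu$ controls the excitatory input. Under (A) we have $x\le(A-PC)r+Pz+h_E$. Under (B) we have $x=-Sr+BD^{-1}z+h_E$. There is therefore a constant $\Lambda>0$, independent of $q$, $\delta$ and $H$, such that

$$
x+Sr\le(\Lambda\nu+H)\mathbf 1\ \text{ in both cases},\qquad \|x+Sr\|_\infty\le\Lambda\nu+H\ \text{ under (B)}.\tag{6}
$$

### 3.2 The case $\mu>0$: bounded rates

We prove part 1. Apply the lemma with $\delta=\mu/(4\Lambda)$, and define

$$
V=r^TSr-2\Lambda\delta|r|^2\ \ge\ \tfrac12\mu|r|^2 .
$$

Its derivative is

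$$
\dot V=-2V+2\sum_i\big((Sr)_i-2\Lambda\delta|r|\big)p_i .
$$

Put $m(t)=H+\Lambda(R_0+\nu(0)e^{-t})$. If $p_i>0$ then $x_i>0$, so Eqs. 4 and 6 give $(Sr)_i\le\Lambda\delta|r|+m(t)$. Hence $\dot V\le-2V$ whenever $\Lambda\delta|r|\ge m(t)$.

The function $V$ lies between two positive multiples of $|r|^2$. It follows that $r$ is bounded, so the solution exists for all time. It also follows that $\limsup|r|$ is at most a fixed multiple of $H+\Lambda R_0$, which does not depend on $q$ or on the initial state. ∎

### 3.3 Reciprocal connections: convergence

We prove part 2 by combining this bound with the Lyapunov function of Seung et al. (1998). Let $F(\xi)=[\xi]_+^{n+1}/(n+1)$. In our variables their function is

$$
\begin{aligned}
U={}&q\sum_i\big(F(x_i)-x_ir_i\big)+\frac{(1+q)n}{n+1}\sum_i r_i^{1+1/n}-\tfrac12r^TAr-h_E\cdot r\\
&+\beta\Big(\sum_jF(y_j)+\tfrac12s^TDs\Big).
\end{aligned}
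$$

We differentiate, using $f(x)=r+\dot r$, $f(y)=s+q\dot s$ and $B=\beta C^T$. The terms in $\dot r^TB\dot s$ cancel, leaving

$$
\dot U=q\,\dot r^TA\dot r-(1+q)\,(x-r^{1/n})\cdot\dot r-\beta q\,\dot s^TD\dot s .
$$

By part 1 there is an $X>0$, independent of $q\le q_0$, such that eventually $x_i\le X$ and $r_i^{1/n}\le X$ for all $i$. On $(-\infty,X]$ the slope of $f$ lies between $0$ and $\Gamma=nX^{n-1}$. Since $\dot r=f(x)-f(r^{1/n})$, we get $(x-r^{1/n})\cdot\dot r\ge\|\dot r\|_2^2/\Gamma$. If $q\Gamma\|A\|_2\le1$, then eventually

$$
\dot U\le-(q/\Gamma)\|\dot r\|_2^2-\beta q\,\dot s^TD\dot s .
$$

By LaSalle's invariance principle, $\dot r=0$ and $D\dot s=0$ on the limit set. Along an orbit in that set, $y$ is therefore constant. Then $s$ solves $q\dot s=-s+\text{const}$ and is bounded on the whole time axis, so $s$ is constant too. Thus the limit set consists of fixed points.

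Fixed points correspond to preimages of $(h_E,h_I)$ under the $C^1$ map

$$
(x,y)\mapsto\big(x-Af(x)+Bf(y),\ y-Cf(x)+Df(y)\big).
$$

By Sard's theorem they are isolated for almost every input. The limit set is connected, so for these inputs it is a single point. ∎

### 3.4 The case $\mu<0$: blow-up

We prove part 3. Put $M=-S$, and let $\|\cdot\|$ be the $\ell^{1+1/n}$ norm. The quotient $r^TMr/\|r\|^2$ has a positive maximum over nonzero $r\ge0$. It is smooth on each open face of the orthant, that is, on each set of nonnegative vectors with a given nonempty support. By Sard's theorem we can choose $\lambda>0$, smaller than the maximum, that is not a critical value on any face. Define

$$
V=r^TMr-\lambda\|r\|^2,\qquad\text{so that}\qquad
\dot V=-2V+2\big(Mr-\lambda\|r\|^{1-1/n}r^{1/n}\big)\cdot f(x).
$$

We claim that

$$
(Mr-\lambda r^{1/n})\cdot f(Mr)>0\qquad\text{if } r\ge0,\ \|r\|=1,\ V=0.\tag{7}
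$$

Let $\xi=[Mr]_+$ and $X=\|\xi\|_{n+1}$. Hölder's inequality gives $\lambda\le\xi\cdot r\le X$ and $r^{1/n}\cdot\xi^n\le X^n$. The left side of Eq. 7 is thus at least $X^n(X-\lambda)\ge0$.

If it were zero, we would have $X=\lambda$ and equality in the second Hölder inequality, so $\xi=\lambda r^{1/n}$. Then $(Mr)_i=\lambda r_i^{1/n}$ on the support of $r$. This makes $r$ a critical point of the quotient on its face, with value $\lambda$, contrary to our choice. The claim follows.

By compactness and homogeneity there is an $\eta>0$ such that, for nonzero $r\ge0$ and $\|x-Mr\|_\infty\le\eta|r|$,

$$
V=0\ \Rightarrow\ \dot V>0,\qquad\qquad V\ge0\ \Rightarrow\ \max_ix_i\ge\eta|r| .\tag{8}
$$

The second implication uses $\max_i(Mr)_i\ge r^TMr/|r|\ge\lambda\|r\|^2/|r|$.

Apply the lemma with $\delta=\eta/(2\Lambda)$. Choose $R_1$ with $\eta R_1/2\ge2\Lambda R_0+H$ and $\eta^nR_1^{n-1}\ge2$. Consider positive initial rates with

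$$
V>0,\qquad|r|>R_1,\qquad\nu<R_0 .
$$

These form an open set. It is nonempty because we may take $s$ close to $Gr$.

While $|r|\ge R_1$, Eqs. 4 and 6 give $\|x-Mr\|_\infty\le\eta|r|$. By Eq. 8, $V$ then stays positive and

$$
\tfrac{d}{dt}|r|\ge-|r|+\eta^n|r|^n\ge\tfrac12\eta^n|r|^n .
$$

So $|r|$ never returns to $R_1$, and the solution blows up in finite time. ∎

### 3.5 Comparison to the determinant condition

Unlike a determinant, copositivity is hard to test. This difficulty belongs to the stabilization problem itself.

**Corollary 1.** *For each fixed $n>1$, it is co-NP-hard to decide whether a network with rational weights is stabilized for all sufficiently small $q$. This holds even with one inhibitory unit.*

*Proof.* Let a graph have adjacency matrix $E$ and independence number $\alpha$. The theorem of Motzkin and Straus (1965) states that $\mu(\mathrm{Id}+E)=1/\alpha$. Given an integer $k\ge1$, set

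$$
S=\mathrm{Id}+E-\frac{\mathbf 1\mathbf 1^T}{k-1/2},\qquad A=\mathbf 1\mathbf 1^T-S,\qquad B=C^T=\mathbf 1,\qquad D=1 .
$$

All weights are positive, (B) holds, and $\mu(S)=1/\alpha-1/(k-\frac12)\neq0$. By Theorem 1, the network is stabilized for all small $q$ exactly when the graph has no independent set of size $k$. ∎

## 4 How Fast Must Inhibition Be?

We now take $N_E=N_I=N$ and suppose that the four connection types share one kernel:

$$
A=aK,\quad B=bK,\quad C=cK,\quad D=dK,\qquad K\ge0,\quad\kappa=\min_iK_{ii}>0 .\tag{9}
$$

The positive numbers $a,b,c,d$ correspond to $J_{EE},J_{EI},J_{IE},J_{II}$ in Ahmadian et al. (2013). Both their two-population model and their full ring model have this form. The kernel need not be symmetric or translation invariant.

Let $\Delta=bc-ad$ be the determinant. For $\Delta>0$, define

$$
\sigma(\theta)=\frac{c-d\theta}{a-b\theta},\qquad q_*=\min_{0<\theta<a/b}\frac{\sigma(\theta)^n}{\theta}.\tag{10}
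$$

The function $\sigma$ is positive and increasing on $[0,a/b)$, and $\sigma^n/\theta$ diverges at both ends of the interval. Setting its logarithmic derivative to zero shows that the minimizer $\theta_*$ is the smaller root of

$$
bd\,\theta^2-(ad+bc+n\Delta)\,\theta+ac=0 .
$$

Eq. 10 has a simple meaning. At large rates with $s=\theta r$, the input to I is about $\sigma(\theta)$ times the input to E. The rates then grow in the ratio $\sigma(\theta)^n/q$. Excitation is shut off if this ratio exceeds $\theta$ all the way up to $\theta=a/b$.

**Theorem 2.** *Assume Eq. 9.*

1. *If $\Delta>0$ and $0<q<q_*$, the network is stabilized.*
2. *If $\Delta>0$ and $q\ge q_*$, the network is explosive.*
3. *If $\Delta<0$, the network is explosive for every $q>0$.*

We work with $u=Kr$ and $v=Ks$. These satisfy

$$
\dot u=-u+Kf(x),\qquad q\dot v=-v+Kf(y),
$$

with $x=au-bv+h_E$ and $y=cu-dv+h_I$. For $0\le\theta<a/b$, direct substitution gives

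$$
y-\sigma(\theta)x=-\frac{\Delta}{a-b\theta}\,(\theta u-v)+h_I-\sigma(\theta)h_E .\tag{11}
$$

### 4.1 Stabilization for $q<q_*$

Call $\theta\in[0,a/b]$ *secured* if for each $H$ there is an $m$ with the following property. Along every solution, $\max_i(\theta u_i-v_i)$ is bounded above on the interval of existence, and it is eventually at most $m$ if that interval is infinite. Clearly $0$ is secured.

We claim that if $\theta<a/b$ is secured, then so is every $\theta'\in(0,a/b]$ with $q\theta'<\sigma(\theta)^n$.

Consider a time interval on which $\theta u-v\le m\mathbf 1$, where $m\ge0$. The nonnegative constants $m_1,m_2,\dots$ below depend on the solution only through $m$ and $H$. Eq. 11 gives $\sigma(\theta)x\le y+m_1\mathbf 1$. Choose $\eta>0$ with $q\theta'/\sigma(\theta)^n<1-\eta$. Then

$$
q\theta'f(x)\le(1-\eta)f(y)+m_2\mathbf 1 .\tag{12}
$$

The vector $w=\theta'u-v$ satisfies

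$$
q\dot w=-w+(1-q)\theta'u+K\big(q\theta'f(x)-f(y)\big),
$$

and therefore

$$
q\dot w_i\le-w_i+\theta'u_i-\eta\kappa f(y_i)+m_3 .
$$

If $w_i\ge0$, then $v_i\le(a/b)u_i$, so $y_i\ge(\Delta/b)u_i-H$. Because $n>1$, the quantity $\theta'u_i-\eta\kappa f(y_i)$ is then bounded above by a constant. Thus $q\dot w_i\le-w_i+m_4$ whenever $w_i\ge0$.

We apply Eq. 2 twice. On the whole interval of existence it shows that $w$ is bounded above. On a final half-line, where $m$ does not depend on the solution, it gives an eventual bound that does not depend on the solution. This proves the claim.

Now fix $\lambda\in(1,q_*/q)$. The claim with $\theta=0$ secures some $\theta_1>0$. If $\theta_j<a/b$ is secured, then so is $\theta_{j+1}=\min(\lambda\theta_j,a/b)$, because

$$
q\theta_{j+1}<q_*\theta_j\le\sigma(\theta_j)^n .
$$

After finitely many steps, $a/b$ is secured. Since $x=b\big((a/b)u-v\big)+h_E$, the input $x$ is bounded above, with an eventual bound independent of the initial state. The same then holds for $r$, which proves part 1. ∎

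### 4.2 Blow-up for slow or weak inhibition

We start with all $u_i(0)>R$, so that $u_i\ge R/e$ for $t\le1$. Both remaining parts use the following observation.

*Fix $\gamma>0$ and $t_1\in(0,1]$. For large $R$, no such solution can exist on $[0,t_1]$ and have, at each time, some unit with $x_i\ge\gamma u_i$.*

Indeed, $Z=\sum_iu_i^{1-n}$ would satisfy $\dot Z\le(n-1)(Z-\kappa\gamma^n)$, with $Z(0)\le NR^{1-n}$. For large $R$ this makes $Z$ negative before time $t_1$, which is impossible.

**Proof of part 2.** The function $\sigma(\theta)^n-q_*\theta$ is smooth on $[0,\theta_*]$ and has a double zero at $\theta_*$. Since $q\ge q_*$, there is an $L>0$ with

$$
\sigma(\theta)^n/q\le\theta+L(\theta_*-\theta)^2\qquad(0\le\theta\le\theta_*).
$$

To include the case $q=q_*$, we use a barrier that moves slowly toward $\theta_*$. Define

$$
\ell(t)=Nt+\sum_i\log u_i,\qquad\varepsilon=\frac1{2L\ell},\qquad\theta=\theta_*-\varepsilon,\qquad w=\theta u-v .
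$$

Then

$$
\dot\ell=\sum_i\frac{(Kf(x))_i}{u_i}\ge0,\qquad\dot\theta=2L\varepsilon^2\dot\ell .
$$

In particular $\ell\ge N\log R$, so $\theta_*/2<\theta<\theta_*$ for large $R$.

Put $m_0=a(1+\sigma(\theta_*))H/\Delta$ and $\gamma=(a-b\theta_*)/2$. Take positive initial rates with $u>R\mathbf 1$ and $\theta_*u/2-v>m_0\mathbf 1$. These form a nonempty open set.

Consider a time $t\le1$ at which $w\ge m_0\mathbf 1$. Eq. 11 gives $y\le\sigma(\theta)x$, and so

$$
f(y)/q\le(\theta+L\varepsilon^2)f(x).\tag{13}
$$

For large $R$ we also have $x\ge(a-b\theta_*)u-H\mathbf 1\ge\gamma u$. It follows that

$$
\dot\ell\ge\kappa\gamma^n\max_iu_i^{n-1}\ge\kappa\gamma^ne^{(n-1)(\ell/N-1)} .
$$

Hence $L\varepsilon^2\dot\ell=\dot\ell/(4L\ell^2)\ge\theta_*$ for large $R$. Using Eq. 13, $v\ge0$ and $(Kf(x))_i\le u_i\dot\ell$, we obtain

$$
\dot w_i\ \ge\ \dot\theta u_i-\theta u_i-L\varepsilon^2(Kf(x))_i\ \ge\ u_i\big(L\varepsilon^2\dot\ell-\theta_*\big)\ \ge\ 0 .
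$$

Thus $w>m_0\mathbf 1$ persists, and with it $x\ge\gamma u$, for as long as the solution exists in $[0,1]$. By the observation, the solution blows up. ∎

**Proof of part 3.** Since $\Delta<0$, we can choose $c/d<\theta_1<\theta_2<a/b$. Let $\rho=\min_iv_i/u_i$, and start with $u>R\mathbf 1$ and $\rho<\theta_1$.

Suppose that $\rho\ge\theta_1$ at some time $t\le1$. For large $R$, every $y_i\le(c-d\theta_1)u_i+H$ is then negative. So $\dot v\le0$, while $\dot u\ge-u$, and therefore $\dot\rho\le\rho$.

It follows that $\rho\le\theta_1e^t\le\theta_2$ up to time $t_1=\min\{1,\log(\theta_2/\theta_1)\}$. For large $R$, a unit attaining the minimum has $x_i\ge\frac12(a-b\theta_2)u_i$, and the observation applies. ∎

### 4.3 Different powers for excitation and inhibition

Ahmadian et al. (2013) expected that a slightly larger power for I cells would greatly widen the stable range. For a shared kernel the effect can be stated exactly.

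**Corollary 2.** *Assume Eq. 9, with power $n>1$ for E units and power $n_I>1$ for I units. If $\Delta>0$ and $n_I>n$, the network is stabilized for every $q>0$. If $\Delta>0$ and $n_I<n$, or if $\Delta<0$, it is explosive for every $q>0$.*

*Proof.* Replace $f(y)$ by $[y]_+^{n_I}$ throughout. If $\Delta>0$ and $n_I>n$, Eq. 12 holds for any $q$ with $\theta=0$, $\theta'=a/b$ and $\eta=\frac12$. So $a/b$ is secured in one step.

If $\Delta>0$ and $n_I<n$, take $L=1$ in the proof of part 2. The bounds $x\ge\gamma u$ and $y\le cu+H\mathbf 1$ give Eq. 13 for any $q$ once $R$ is large, and the rest is unchanged.

The proof of part 3 does not involve the inhibitory power. ∎

In sum, a steeper inhibitory power removes the speed limit entirely, but it cannot compensate for a negative determinant.

## 5 Global Convergence in the 2-Dimensional Network

A stabilized network may still oscillate. We now take $N=1$ and $K=1$. We call the network **convergent** if, for every constant input with $h_E,h_I\ge0$, every solution converges to a fixed point. Define

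$$
q_{\rm osc}=\frac{d^{1/n}c^{1-1/n}}{a},\qquad
\chi=\begin{cases}1,&n\le2+q,\\[2pt]
(n-1-q)^{1/n}\left(\dfrac{1+q}{n-1}\right)^{1-1/n},&n>2+q.\end{cases}
$$

**Theorem 3.** *Let $\Delta>0$ and $0<q\le1$. The network is convergent if*

$$
q<q_*\qquad\text{and}\qquad q\le\chi\,q_{\rm osc}.\tag{14}
$$

*These conditions are also necessary provided that*

$$
\frac{\Delta}{ad}\ge\frac{n(n-2-q)}{1+q},\tag{15}
$$

*which always holds when $n\le2+q$.*

### 5.1 A bound on the divergence

Put $g(y)=y+df(y)$ and $\varphi(p)=np^{1-1/n}$. The function $\varphi$ is increasing and concave on $[0,\infty)$, and $f'(x)=\varphi(p)$ for $p=f(x)$. Eq. 3 becomes

$$
q\dot y=-g(y)+c\big(qp+(1-q)r\big)+h_I .\tag{16}
$$

The vector field $\mathcal F$ of Eq. 1 has divergence

$$
\operatorname{div}\mathcal F=a\varphi(p)-1-g'(y)/q .
$$

We bound it by a function of $y$ alone, up to a total derivative.

Work in the convex region $\Omega=\{r>0,\ y>0\}$ of the $(r,s)$ plane. Since $\dot r=p-r$, concavity gives $\varphi(p)\le\varphi(r)+\varphi'(r)\dot r$. Therefore

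$$
\begin{aligned}
\varphi(p)&\le q\varphi(p)+(1-q)\varphi(r)+(1-q)\varphi'(r)\dot r\\
&\le\varphi\big(qp+(1-q)r\big)+(1-q)\varphi'(r)\dot r\\
&\le\varphi\big(g(y)/c\big)+\frac qc\,\varphi'\big(g(y)/c\big)\,\dot y+(1-q)\varphi'(r)\dot r .
\end{aligned}
$$

The last step uses the tangent to $\varphi$ at $g(y)/c$, Eq. 16, and $h_I\ge0$. Define

$$
\Psi=a(1-q)\varphi(r)+\frac{aq}{c}\int_0^y\varphi'\big(g(\xi)/c\big)\,d\xi,
\qquad
T(y)=a\varphi\big(g(y)/c\big)-1-\frac{g'(y)}q .
$$

The integrand is $O(\xi^{-1/n})$ near zero, so $\Psi$ is finite, smooth and nonnegative on $\Omega$. We have shown that

$$
\operatorname{div}\big(e^{-\Psi}\mathcal F\big)=e^{-\Psi}\big(\operatorname{div}\mathcal F-\dot\Psi\big)\le e^{-\Psi}\,T(y)\qquad\text{on }\Omega.\tag{17}
$$

To find the sign of $T$, set $\zeta=dy^{n-1}$. Then $g=y(1+\zeta)$ and $g'=1+n\zeta$. It follows that $T$ has the sign of $q/q_{\rm osc}-\psi(\zeta)$, where

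$$
\psi(\zeta)=\frac{\zeta+(1+q)/n}{\zeta^{1/n}(1+\zeta)^{1-1/n}} .
$$

The derivative $\psi'$ has the sign of $(n-2-q)\zeta-(1+q)/n$. For $n\le2+q$, the function $\psi$ decreases strictly to $1$. For $n>2+q$, it has a unique minimum, at

$$
\zeta_0=\frac{1+q}{n(n-2-q)},
$$

and $\psi(\zeta_0)=\chi$. In both cases, $q\le\chi q_{\rm osc}$ implies that $T(y)<0$ for all $y>0$ with at most one exception.

### 5.2 The conditions are sufficient

We first check that there are finitely many fixed points. The reduction to one equation follows Kraynyukova and Tchumatchenko (2018). At a fixed point, eliminating $f(y)$ gives

$$
y=Y(x)=\frac{\Delta f(x)+dx+bh_I-dh_E}{b},
$$

and $x$ is a zero of

$$
Q(x)=af(x)-bf(Y(x))+h_E-x .
$$

The function $Y$ has positive derivative and a single zero $\bar x$. The function $Q$ is strictly decreasing on the half-line where $af'(x)<1$, which contains a neighborhood of $0$. It is strictly convex on $(0,\bar x)$ if $\bar x>0$. It is analytic for $x>\max(0,\bar x)$, and it tends to $-\infty$ as $x\to\infty$.

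An infinite set of zeros would therefore have to accumulate at $\bar x>0$ from the right. For integer $n$ this is impossible, because the right-hand branch of $Q$ extends analytically across $\bar x$. For other $n$, the derivative of $Q$ of order $\lceil n\rceil$ tends to $-\infty$ as $x\downarrow\bar x$, and Rolle's theorem excludes it.

Now assume Eq. 14. By Theorem 2, every solution is bounded. While $y<0$, Eq. 16 gives $q\dot y\ge-y$, so every limit set lies in $\overline\Omega$.

We use the Poincaré–Bendixson theorem in the following form (see, e.g., Thieme, 1992). For a planar $C^1$ vector field with finitely many fixed points, the limit set of a bounded orbit is a single fixed point, is a periodic orbit, or contains a cycle of fixed points and connecting orbits.

In the last two cases, $\overline\Omega$ contains an invariant Jordan curve. Its interior $O$ is bounded, lies in $\Omega$ by convexity, and is mapped onto itself by the flow. The weighted area $\int_Oe^{-\Psi}\,dr\,ds$ is finite. By Liouville's formula and Eq. 17, the flow strictly decreases this area, since $T<0$ outside at most one line. This is a contradiction, so every limit set is a single fixed point. ∎

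### 5.3 The conditions are necessary

If $q\ge q_*$, Theorem 2 gives blow-up. Suppose instead that $q>\chi q_{\rm osc}$ and that Eq. 15 holds. We can then choose $\zeta$ with

$$
\psi(\zeta)<q/q_{\rm osc},\qquad \zeta\Delta\ge ad .
$$

For $n\le2+q$ any sufficiently large $\zeta$ will do, and otherwise we take $\zeta=\zeta_0$. Define $y_0,x_0>0$ by

$$
dy_0^{n-1}=\zeta,\qquad af'(x_0)=1+(1+n\zeta)/q .
$$

Since $T(y_0)>0$ and $\varphi$ is increasing, we have $g(y_0)>cf(x_0)$.

For $\xi$ near $x_0$, the point $(r,s)=(f(\xi),f(y_0))$ is a fixed point for the inputs

$$
h_E=\xi-af(\xi)+bf(y_0),\qquad h_I=g(y_0)-cf(\xi).
$$

At $\xi=x_0$ we have $h_I>0$ and

$$
h_E>x_0-\frac ac\,g(y_0)+bf(y_0)=x_0+\frac{ay_0}{c}\Big(\frac{\zeta\Delta}{ad}-1\Big)>0 .
$$

The trace of the Jacobian vanishes at $\xi=x_0$ and has derivative $af''(x_0)>0$ with respect to $\xi$. The determinant of the Jacobian there is

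$$
\frac1q\Big[1+n\zeta+af'(x_0)\Big(\frac{n\zeta\Delta}{ad}-1\Big)\Big]>0 .
$$

A complex pair of eigenvalues thus crosses the imaginary axis with nonzero speed, in a family that is analytic near the fixed point. Under these hypotheses, Hopf's theorem gives nonconstant periodic orbits arbitrarily near the fixed point, for parameters $\xi$ arbitrarily near or equal to $x_0$ (Marsden & McCracken, 1976). The corresponding inputs and rates are positive, so the network is not convergent. ∎

### 5.4 Thresholds for different parameter regimes

For $n=2$, $q\le1$ and $\Delta\ne0$, Theorems 2 and 3 say that the network is convergent exactly when

$$
\Delta>0,\qquad q<q_*,\qquad q\,J_{EE}\le\sqrt{J_{IE}J_{II}} .
$$

For $n=2$ and $q\le1$, Ahmadian et al. (2013) derived convergence from $\Delta>0$ and $J_{EE}^2<J_{IE}J_{II}$, assuming that there are no limit cycles. That assumption can now be dropped. Their conditions give $q_{\rm osc}>1$, and Eq. 10 gives $q_*>(c/a)^n\,b/a>q_{\rm osc}^n>1$.

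Both thresholds are unchanged when $a,b,c,d$ are multiplied by a common factor. For the five parameter sets in Figure 2 of that paper, all with $n=2$ and $b=1.3$, they are as follows.

| Set | $a$ | $c$ | $d$ | $q_*$ | $q_{\rm osc}$ |
|---|---|---|---|---|---|
| A | 2.5 | 2.4 | 1.0 | 1.34 | 0.62 |
| B | 2.5 | 4.7 | 1.0 | 8.92 | 0.87 |
| C | 2.5 | 4.7 | 2.2 | 3.97 | 1.29 |
| D | 0.8 | 3.6 | 5.0 | 81.2 | 5.30 |
| E | 2.5 | 2.2 | 1.0 | 0.94 | 0.59 |

At the value $q=1/2$ used in their simulations, all five ring networks are stabilized and all five two-population networks are convergent. Sets A, B and E lie outside their sufficient condition.

Neither inequality in Eq. 14 implies the other. In the table, $q_{\rm osc}<q_*$. For $n=2$ and $(a,b,c,d)=(2,\,2.1,\,1,\,1)$, however, $q_*=16/35<1/2=q_{\rm osc}$. As inhibition slows, this network becomes explosive before any nonnegative input can produce a Hopf bifurcation.

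## 6 Discussion

We have shown that stabilization of the SSN does not depend on inhibition being instantaneous or on there being only two populations. Under the assumptions of Theorem 1, the determinant gives way to copositivity of the net negative feedback. This is the same matrix property that Hahnloser et al. (2003) found for symmetric threshold-linear networks. For a shared kernel, the two-population threshold $q_*$ is exact for the full network, with no assumption about the shape of the response. For two populations with $q\le1$ and $n\le2+q$, one further inequality decides convergence.

Several questions remain. We have not treated the boundary cases $\mu(S)=0$ and $\Delta=0$. Outside assumption (B) and the shared-kernel class, our condition on the weights is only sufficient. Outside the shared-kernel class, we do not know the critical value of $q$. The concavity argument of Section 5 uses $q\le1$, so the exact convergence criterion for slower inhibition is open, as it is for large powers when Eq. 15 fails. Finally, the bound on $q$ for convergence in Theorem 1 depends on the input strength. It would be useful to know whether ring networks admit an input-independent bound like Eq. 14.
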